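# Tree-Based Aggregation Uses (Nearly) the Fewest Secret Bits on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-based aggregation publishes noisy sums and passes secrets from node to node. We ask whether some other way of aggregating could manage with fewer secrets. In our setting, $n$ parties hold integer vectors whose entries range over at least $\{0,\dots,\lfloor 1/\epsilon\rfloor\}$. They have a free public board and a network of secret links. The board must be differentially private and must yield an estimate of the sum. The parties themselves are trusted.

Take any protocol, however interactive, that is $(\epsilon,\delta)$-private with $\epsilon\le1$ and $\delta\le\epsilon/25$. We show that aggregation along a random forest is $\epsilon$-private, matches its mean squared error up to a constant, and sends on **every link** at most $O(\log\log n+\log(1/\epsilon))$ times as many bits in expectation. The factor is constant when $\epsilon$ is constant, the network is acyclic, and each link is allowed at least one bit per coordinate. The proof identifies a single obstruction to private summation: long chains of nested small cuts.

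## 1 Introduction

The private online learners of Smith and Thakurta [ST13] touch their data through one subroutine, the tree-based aggregation protocol of [DNPR10, CSS11]. Each node of a tree releases a noisy sum of the gradients below it. These releases can be shown to anyone. The exact sums, or equivalently the noise values, must travel up the tree in secret.

This secret traffic is what separates the protocol from a locally private one. On one machine, it is the protected memory carried from round to round. On many machines, it is the traffic on confidential links. A tree is only one way of arranging it. A protocol could also interact, split its secrets into shares, compute modulo small numbers, or encode many coordinates together. *Is there a network on which such a protocol needs far fewer secret bits than every tree?*

### 1.1 Our Contributions

For summation, the answer is no. All results are in the model of Section 2.1, which protects the data against observers of the public board and counts bits in expectation.

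* **A lower bound for all protocols (Theorem 4).** A *bottleneck* is a chain of nested cuts whose length is exponential in their capacity. If a network has $q$ disjoint bottlenecks, every private protocol in dimension $p$ has squared error $\Omega(pq/\epsilon^2)$.

* **Near-optimality of trees (Theorems 5 and 6).** Conversely, a network with at most $q$ disjoint bottlenecks supports a random forest of depth $O(\log^2 n)$, with $O(q)$ roots and constant congestion in expectation. So each secret bit of an arbitrary protocol can be traded for $O(1)$ noise values of a tree protocol on the same link. A noise value takes $O(\log\log n+\log(1/\epsilon))$ bits.

* **Acyclic networks (Theorem 7).** Here the factor $\log\log n$ disappears.

Table 1 shows how strongly the answer depends on the network. Section 4 gives consequences for continual release and online learning.

| Network on $n$ parties | Optimal squared error per coordinate | Rate needed for constant error |
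|---|---|---|
| Path (a data stream) | $1+n/2^{\Theta(s)}$ | $\Theta(\log n)$ |
| Complete binary tree | $1+n/2^{2^{\Theta(s)}}$ | $\Theta(\log\log n)$ |
| Square torus, side a power of two | $1$ | $O(1)$ |

*Table 1: Error up to constants, for $\epsilon=1$ and $s$ secret bits per link and coordinate, where $s$ exceeds an absolute constant. See Appendix C.2.*

No single cut explains these lower bounds. The two sides of a cut can publish their sums separately, at constant error, and exchange nothing. Our argument instead shows that cancelling noise at different distances along a chain takes different secret bits.

### 1.2 Related Work

With a trusted aggregator, the error of the binary tree for scalar continual counting is now known to be optimal [BDL26, HL26]. Dvijotham et al. [DMPST24] generate correlated noise in small space. Space lower bounds are known for fixed convolutions [AY25] and for user-level problems such as counting distinct elements [ELM26].

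Noise that cancels along the edges of a graph is used by Sabater, Bellet and Ramon [SBR22] and by Allouah et al. [AKE+24]. Our adversary is the external eavesdropper of the latter work. Those papers analyze particular protocols. The lower bounds of [BNO08, CSS12] concern local protocols, and protocols with few messages facing a coalition. Ghazi et al. [GKMW25] relate error to domination in a trust graph, without limiting the links' capacity. Tree packings also appear in secret key generation over networks [NYB+10]. We know of no earlier result that compares tree aggregation, link by link, with all private protocols.

Several tools are borrowed. Lemma 11 is a variant of an argument of Green, Manners and Tao [GMT23]. Information is accounted for across many scales in lower bounds for the coin problem [BGW20]. Appendix B uses the duality between congestion and distance [Räc08], ball growing [LR99], and the shortcutting behind shallow light trees [KRY95, DES08].

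## 2 Private Aggregation over a Network

### 2.1 The Setting

Throughout, $0<\epsilon\le1$, logarithms are binary, and asymptotic notation hides absolute constants.

A network is a graph $(V,E)$ with $n\ge4$ vertices, called parties. Party $v$ holds $x_v\in\mathcal X$, where $\{0,\dots,\lfloor1/\epsilon\rfloor\}^p\subseteq\mathcal X\subseteq\mathbb Z^p$. For $\epsilon=1$, the inputs may thus be vectors of bits. Two inputs are *neighbors* if $\sum_v\|x_v-x'_v\|_1=1$.

A protocol starts with public coins on a board and runs for any fixed number of rounds. In each round, a party may write on the board and send messages over its links. It acts on its input, its private coins, the board, and the messages on its own links. All messages are finite strings. A message on a link comes from a prefix-free code determined by the board and that link's history, so silence is not a free signal. Finally, an estimate $\hat S$ is computed from the board.

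**Definition 1.** A protocol is *$(\epsilon,\delta)$-private* if its final board $Y$ satisfies
$$\Pr[Y(x)\in B]\le e^\epsilon\Pr[Y(x')\in B]+\delta$$
for all neighbors $x,x'$ and all events $B$. It is *$\epsilon$-private* if $\delta=0$. Its *error* is $\sup_x\mathbb E\|\hat S-\sum_vx_v\|_2^2$. It has *rates* $c=(c_e)_{e\in E}$ if, on every input, link $e$ carries at most $pc_e$ bits in expectation.

Links of rate zero are deleted. For $A\subseteq V$, let $\partial A$ be the set of links with exactly one end in $A$, and let $c(\partial A)=\sum_{e\in\partial A}c_e$.

### 2.2 The Tree-Based Protocol and Its Guarantees

A *routed forest* is a rooted forest on $V$, together with a simple network path from each non-root vertex to its parent. Its *depth* is the largest number of parent steps from a vertex to its root. The *load* of a link is the number of these paths that use it.

Let $\mathrm{Geo}(a)$ be the distribution on $\mathbb Z^p$ with mass proportional to $e^{-a\|z\|_1}$. Each coordinate has mean zero and variance $1/(2\sinh^2(a/2))\le2/a^2$.

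---

**Algorithm 1** Aggregation along a routed forest

**Input:** Vectors $x_v$, a public routed forest, and parameters $\epsilon_v>0$.

1. Each party $v$ independently draws $\eta_v\sim\mathrm{Geo}(\epsilon_v)$.
2. Each non-root $v$ sends $\eta_v$ to its parent along its route.
3. Each party publishes $y_v=x_v+\eta_v-\sum_{u\text{ child of }v}\eta_u$.
4. **Output** $\hat S=\sum_vy_v$.

---

The secret messages do not depend on the data, and each party writes on the board once.

**Theorem 2 (Privacy and utility guarantee).** *Suppose that $\epsilon_v=\epsilon/2$ at each of the $R$ roots, and that the other parameters sum to at most $\epsilon/2$ along every path to a root. Then Algorithm 1 is $\epsilon$-private and unbiased, and has error at most $8pR/\epsilon^2$. The message $\eta_v$ takes $O(p\log(2/\epsilon_v))$ bits in expectation.*

*Proof.* The sum of the $y_u$ over the subtree of $v$ is the true subtree sum plus $\eta_v$. These noisy subtree sums determine the board. Changing $x_u$ by one unit affects only the sums at $u$ and its ancestors, whose parameters total at most $\epsilon$. This proves privacy. The estimation error is the sum of the roots' noise vectors. For the last claim, encode each integer $z$ by a prefix-free word of length $O(\log(2+|z|))$ and apply Jensen's inequality. $\square$

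For depth at most $D$, the *uniform parameters* are $\epsilon/2$ at the roots and $\epsilon/(2D)$ elsewhere.

## 3 Optimality of Tree-Based Aggregation

### 3.1 Results for General Networks

**Definition 3 (Bottlenecks).** For an integer $k\ge1$, a *$k$-bottleneck* is a chain
$$A_0\subsetneq A_1\subsetneq\dots\subsetneq A_N\subseteq V,\qquad N=2^{150k},$$
with $c(\partial A_t)\le k$ for every $t$. A *$0$-bottleneck* is a chain $\emptyset=A_0\subsetneq A_1$ with $c(\partial A_1)\le1/4$, and here $N=1$. The *body* of a bottleneck is $A_N\setminus A_0$. Let $q(c)$ be the largest number of bottlenecks, of any orders, with pairwise disjoint bodies.

Since $\partial V$ is empty, $q(c)\ge1$. We have not optimized any constant.

**Theorem 4 (Lower bound).** *Let $\delta\le\epsilon/25$. Every $(\epsilon,\delta)$-private protocol with rates $c$ has error at least $p\,q(c)/(640\epsilon^2)$.*

**Theorem 5 (Shallow forests).** *For every network and all rates $c$, there is a distribution over routed forests of depth at most $D=2\lceil\log n\rceil^2+1$ such that*
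$$\mathbb E[\text{number of roots}]=O(q(c)),\qquad \mathbb E[\text{load of }e]=O(c_e)\quad\text{for every }e\in E.$$

The proofs are in Appendices A and B. Together they give the main result.

**Theorem 6 (Optimality guarantee).** *Let $\delta\le\epsilon/25$, and suppose that some $(\epsilon,\delta)$-private protocol has rates $c$ and error $\alpha^2$. Then Algorithm 1, on a suitable random forest, is $\epsilon$-private, has error $O(\alpha^2)$, and has rate*
$$O\big(c_e\,(\log\log n+\log(1/\epsilon))\big)$$
*on every link $e$.*

*Proof.* Draw the forest of Theorem 5 with public coins, and use the uniform parameters. By Theorem 2, the protocol is $\epsilon$-private, with rates $O(c_e\log(4D/\epsilon))$ and error $O(p\,q(c)/\epsilon^2)$. By Theorem 4, this error is $O(\alpha^2)$. $\square$

### 3.2 Results for Acyclic Networks

**Theorem 7 (Optimality guarantee, acyclic networks).** *Under the hypotheses of Theorem 6, suppose that the network is acyclic. Then Algorithm 1, on a fixed subforest of the network, is $\epsilon$-private with error $O(\alpha^2)$ and rates $O(\lceil c_e\rceil+\log(1/\epsilon))$.*

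The proof is in Appendix C.1.

## 4 Continual Release and Online Learning

Now let each party receive a vector in $\mathcal X$ at each of $T\ge2$ steps. After every step, the board must yield an estimate of the total so far. Neighbors differ by one unit in one vector. The error is the largest mean squared error of the $T$ estimates. Rates are averaged over time, so link $e$ may carry $Tpc_e$ bits in all.

**Theorem 8 (Continual release).** *Let $\delta\le\epsilon/25$, and suppose that some $(\epsilon,\delta)$-private continual protocol has rates $c$ and error $\alpha^2$. Then Algorithm 1, with a binary tree over time at each root, is $\epsilon$-private with error $O(\alpha^2\log^3T)$ and the rates of Theorem 6.*

In the learning problem, the parties publish a common point $w_t$ of a compact convex set $\mathcal C\subseteq\mathbb R^p$. Party $v$ then receives a cost $f_{v,t}$. Neighbors differ in one cost function.

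**Theorem 9 (Regret guarantee).** *Let the costs be $H$-strongly convex, with subgradients of norm at most $L$, and chosen by an oblivious adversary. For any $c$, there is an $\epsilon$-private learner with rates $O(c_e\log(p\log n/\epsilon))$ such that*
$$\mathbb E\sum_{t,v}f_{v,t}(w_t)-\min_{w\in\mathcal C}\sum_{t,v}f_{v,t}(w)=O\left(\frac{L^2}{H}\Big(n+\frac{q(c)\,p^2}{n\epsilon^2}\Big)\log T\right).$$

Both proofs are in Appendix D. We do not claim that this regret is optimal.

## 5 Open Questions

We do not know whether the factor $\log\log n$ in Theorem 6 can be removed by choosing nonuniform parameters. Also, Algorithm 1 hides nothing about a leaf from its parent. Theorem 4 still applies when privacy must hold against coalitions of parties, but we have no matching construction for that setting.

## References

[AKE+24] Y. Allouah, A. Koloskova, A. El Firdoussi, M. Jaggi, R. Guerraoui. The privacy power of correlated noise in decentralized learning. ICML, 2024.

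[AY25] J. D. Andersson, A. Yehudayoff. On the space complexity of online convolution. arXiv:2505.00181.

[BDL26] K. Bairaktari, M. E. Dahl, K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876.

[BGW20] M. Braverman, S. Garg, D. Woodruff. The coin problem with applications to data streams. FOCS, 2020.

[BNO08] A. Beimel, K. Nissim, E. Omri. Distributed private data analysis: simultaneously solving how and what. CRYPTO, 2008.

[CSS11] T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.

[CSS12] T.-H. H. Chan, E. Shi, D. Song. Optimal lower bound for differentially private multi-party aggregation. ESA, 2012.

[DES08] Y. Dinitz, M. Elkin, S. Solomon. Shallow-low-light trees, and tight lower bounds for Euclidean spanners. FOCS, 2008.

[DMPST24] K. Dvijotham, H. B. McMahan, K. Pillutla, T. Steinke, A. Thakurta. Efficient and near-optimal noise generation for streaming differential privacy. arXiv:2404.16706.

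[DNPR10] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC, 2010.

[ELM26] A. Epasto, X. Lyu, P. Manurangsi. Keeping a secret requires a good memory: space lower-bounds for private algorithms. arXiv:2602.12209.

[GKMW25] B. Ghazi, R. Kumar, P. Manurangsi, S. Wang. Differential privacy on trust graphs. ITCS, 2025.

[GMT23] B. Green, F. Manners, T. Tao. Sumsets and entropy revisited. arXiv:2306.13403.

[HAK07] E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.

[HL26] C. Harrison, E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650.

[KRY95] S. Khuller, B. Raghavachari, N. Young. Balancing minimum spanning trees and shortest-path trees. Algorithmica, 1995.

[LR99] T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. JACM, 1999.

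[NYB+10] S. Nitinawarat, C. Ye, A. Barg, P. Narayan, A. Reznik. Secret key generation for a pairwise independent network model. IEEE Trans. Inf. Theory, 2010.

[Räc08] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. STOC, 2008.

[SBR22] C. Sabater, A. Bellet, J. Ramon. An accurate, scalable and verifiable protocol for federated differentially private averaging. Machine Learning, 2022.

[ST13] A. Smith, A. Thakurta. (Nearly) optimal algorithms for private online learning in full-information and bandit settings. NIPS, 2013.

## A Lower Bound for Arbitrary Protocols

We prove Theorem 4 in three stages: i) the messages crossing a cut make its two sides conditionally independent; ii) along a bottleneck, this forces some partial sum to have more entropy than its boundary can carry; iii) the remaining entropy becomes variance, which adds over disjoint bodies.

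We write $\mathsf H$ for Shannon entropy and $\mathrm{Var}(Z)=\mathbb E\|Z-\mathbb EZ\|_2^2$.

### A.1 Independence across a cut

Let $K_e$ be the sequence of messages on link $e$, and let $K_F=(K_e)_{e\in F}$. For a fixed board, concatenating the messages encodes $K_e$ in a prefix-free way. Hence, for any input distribution,
$$\mathsf H(K_{\partial A}\mid Y)\le p\,c(\partial A).\tag{1}$$

**Fact 10.** *Let the parties' inputs be independent, and fix a partition of $V$. Given $Y$ and the messages on all links between different parts, the inputs of different parts are independent. The conditional law of the inputs in a part $Q$ depends only on $(Y,K_{\partial Q})$.*

*Proof.* Fix a board $y$ and link transcripts $\kappa$. Consider the probability, over the coins of $v$, that $v$ sends the prescribed messages when it receives the prescribed messages. It depends only on $x_v$, $y$ and $\kappa_{\partial\{v\}}$. The joint mass of $(x,y,\kappa)$ is the product of these probabilities, the input probabilities, and the probability of the public coins. Summing over the links inside each part leaves one factor per part. That factor involves only the part's inputs, $y$, and its boundary links. $\square$

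### A.2 Growth of entropy along a chain

**Lemma 11.** *If $U,Z$ are independent, finitely supported and $\mathbb Z^p$-valued, then*
$$\mathsf H(U+Z)\ge\tfrac12\mathsf H(U)+\tfrac12\mathsf H(Z)+\tfrac14\mathsf H(U\bmod2).$$

*Proof.* Let $h=\mathsf H(U+Z)$, and let $Z_1,Z_2$ be independent copies of $Z$, independent of $U$. By submodularity, a variable determined by each of $F$ and $G$ has entropy at most $\mathsf H(F)+\mathsf H(G)-\mathsf H(F,G)$. We apply this three times. In each case $\mathsf H(F,G)=\mathsf H(U)+2\mathsf H(Z)$.

* $F=(U+Z_1,Z_2)$ and $G=(U+Z_2,Z_1)$ give $\mathsf H(U+Z_1+Z_2)\le2h-\mathsf H(U)$.
* $F=(U+Z_1,U+Z_2)$ and $G=(Z_1,Z_2)$ give $\mathsf H(Z_1-Z_2)\le2h-\mathsf H(U)$.
* $F=(U,Z_1)$ and $G=(U+Z_1+Z_2,Z_1-Z_2)$ then give $\mathsf H(U+2Z_1)\le4h-2\mathsf H(U)-\mathsf H(Z)$.

(The first two are the Kaimanovich–Vershik and Ruzsa inequalities.) Since $U+2Z_1$ determines $U\bmod2$,
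$$\mathsf H(U+2Z_1)\ge\mathsf H(U\bmod2)+\mathsf H(U+2Z_1\mid U)=\mathsf H(U\bmod2)+\mathsf H(Z).$$
Comparing the last two bounds proves the lemma. $\square$

**Lemma 12.** *Let $X_1,\dots,X_N\in\{0,1\}^p$, $\sigma_1,\dots,\sigma_{N-1}$ and $Y$ be discrete random variables such that, for every $t$:*

1. *$\mathsf H(X_t\mid Y,(X_u)_{u\ne t})\ge p/2$;*
2. *$\mathsf H(\sigma_t\mid Y)\le s$;*
3. *$X_{\le t}$ and $X_{>t}$ are independent given $(Y,\sigma_t)$.*

*If $N\ge2\cdot3^J$ for an integer $J\ge1$, then some interval $I\subseteq[N]$ satisfies*
$$\mathsf H\Big(\sum_{t\in I}X_t\Bigm|Y\Big)\ge\frac{Jp}{16}-\frac{27s}{8}.$$

*Proof.* Every entropy in this proof is also conditioned on $Y$. Put $X_t=0$ for $t\notin[N]$, and let $\sigma_t$ be constant for $t\notin[N-1]$. Condition 3 then holds for all integers $t$. Write $X_I=(X_t)_{t\in I}$ and $S_I=\sum_{t\in I}X_t$.

*Dividing a secret among scales.* For $j\ge0$, define
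$$W_j(t)=(t-3^j,t+3^j],\qquad g_j(t)=\mathsf H(\sigma_t\mid X_{W_j(t)}),\qquad d_j(t)=g_j(t)-g_{j+3}(t).$$
The sequence $g_j(t)$ is nonincreasing in $j$ and lies in $[0,s]$. So $d_j(t)\ge0$ and
$$\sum_{j\ge0}\sum_{t\in\mathbb Z}d_j(t)\le3Ns.\tag{2}$$
Suppose that $W_j(t)\subseteq M\subseteq W_{j+3}(t)$, and that $Z$ is a function of $X_{W_{j+3}(t)}$. Then
$$\mathsf H(Z\mid X_M)-\mathsf H(Z\mid X_M,\sigma_t)=\mathsf H(\sigma_t\mid X_M)-\mathsf H(\sigma_t\mid X_M,Z)\le d_j(t).\tag{3}$$

*Passing to the next scale.* Fix $j\ge0$ and $a\in\mathbb Z$. Put $\ell=2\cdot3^j$ and
$$I_i=(a+i\ell,\ a+(i+1)\ell],\qquad t_i=a+i\ell+3^j,$$
so that $I_i=W_j(t_i)$. We track the entropy of a block's sum given its two neighboring blocks:
$$E_j(a)=\mathsf H(S_{I_0}\mid X_{I_{-1}\cup I_1}).$$
The union $I_{-3}\cup\dots\cup I_5$ lies in $W_{j+3}(t_i)$ for $i=-1,1,3$. Let $M$ be this union with $I_0$ and $I_2$ removed, and let $G=(X_M,\sigma_{t_1})$.

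By definition, $E_{j+1}(a)$ is the entropy of $S_{I_0}+S_{I_1}+S_{I_2}$ given $X_{M\setminus I_1}$. It is therefore at least $\mathsf H(S_{I_0}+S_{I_2}\mid G)$. By condition 3, these two summands are independent given $G$. Lemma 11 yields
$$E_{j+1}(a)\ge\tfrac12\mathsf H(S_{I_0}\mid G)+\tfrac12\mathsf H(S_{I_2}\mid G)+\tfrac14\mathsf H(S_{I_0}\bmod2\mid G).\tag{4}$$

For the first term, put $M'=I_{-3}\cup I_{-2}\cup I_{-1}\cup I_1$. Then
$$
\begin{aligned}
\mathsf H(S_{I_0}\mid G)&=\mathsf H(S_{I_0}\mid X_{M'},\sigma_{t_1})&&\text{by condition 3}\\
&\ge\mathsf H(S_{I_0}\mid X_{M'})-d_j(t_1)&&\text{by (3)}\\
&\ge\mathsf H(S_{I_0}\mid X_{M'},\sigma_{t_{-1}})-d_j(t_1)\\
&=\mathsf H(S_{I_0}\mid X_{I_{-1}\cup I_1},\sigma_{t_{-1}})-d_j(t_1)&&\text{by condition 3}\\
&\ge E_j(a)-d_j(t_{-1})-d_j(t_1)&&\text{by (3)}.
\end{aligned}
$$
Symmetrically,
$$\mathsf H(S_{I_2}\mid G)\ge E_j(a+2\ell)-d_j(t_1)-d_j(t_3).$$
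If $I_0$ contains some $t\in[N]$, then $S_{I_0}\bmod2$ and the other inputs determine $X_t$. Condition 1 and (3) therefore give
$$\mathsf H(S_{I_0}\bmod2\mid G)\ge\tfrac p2\,\mathbf 1[I_0\cap[N]\ne\emptyset]-d_j(t_1).$$

*Summing over positions and scales.* Let $\Phi_j=\sum_{a\in\mathbb Z}E_j(a)$. Substitute the three bounds in (4) and sum over $a$. At least $N$ choices of $I_0$ meet $[N]$, so
$$\Phi_{j+1}\ge\Phi_j+\frac{Np}{8}-\frac94\sum_td_j(t).$$
By (2), $\Phi_J\ge N(Jp/8-27s/4)$. At most $2N$ intervals of length $2\cdot3^J$ meet $[N]$, and the others contribute zero to $\Phi_J$. Hence some $E_J(a)$ is at least $Jp/16-27s/8$. Removing the conditioning on the neighboring blocks can only increase this entropy. $\square$

### A.3 From entropy to error

*Proof of Theorem 4.* Take $q=q(c)$ bottlenecks with disjoint bodies. From every layer $A_t\setminus A_{t-1}$ of each, choose one party. Give the chosen parties independent uniform vectors $X_v\in\{0,1\}^p$, and set $X_v=0$ elsewhere. Run the protocol on $x_v=\Delta X_v$, where $\Delta=\lfloor1/\epsilon\rfloor$. Write $S_Q=\sum_{v\in Q}X_v$.

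*Each input stays uncertain.* By group privacy, flipping one bit of $X$ gives boards that are $(1,\delta')$-indistinguishable, where $\delta'=\delta(e-1)/\epsilon\le(e-1)/25$. Their total variation distance is at most $(e-1+2\delta')/(e+1)\le1/2$. So, given the board and all other bits, the best guess of a random bit errs with probability at least $1/4$. A bit whose less likely value has probability $\theta$ has entropy at least $2\theta$. By the chain rule over coordinates, each chosen party satisfies
$$\mathsf H(X_v\mid Y,(X_u)_{u\ne v})\ge p/2.\tag{5}$$

*Each body contains a set $Q$ with*
$$\mathsf H(S_Q\mid Y,K_{\partial Q})\ge p/4.\tag{6}$$
For a $0$-bottleneck, take the body itself and use (1) and (5). For a $k$-bottleneck, apply Lemma 12 to its chosen parties, with $\sigma_t=K_{\partial A_t}$, $s=kp$ and $J=90k$. The three conditions follow from (5), (1) and Fact 10, and $2^{150k}\ge2\cdot3^{90k}$. We obtain $Q=A_b\setminus A_a$ with $\mathsf H(S_Q\mid Y)\ge9kp/4$. Since $\partial Q\subseteq\partial A_a\cup\partial A_b$, conditioning on $K_{\partial Q}$ removes at most $2kp$ bits. This proves (6).

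*Entropy forces variance.* Let $Z$ be $\mathbb Z^p$-valued, and let $z$ be a lattice point nearest to $\mathbb EZ$. Then $|Z_i-z_i|\le2|Z_i-\mathbb EZ_i|$. As $Z-z$ is integral, $\mathbb E\|Z-z\|_1\le4\,\mathrm{Var}(Z)$. Gibbs' inequality, against the distribution proportional to $2^{-5\|\cdot-z\|_1}$, gives
$$\mathsf H(Z)\le5\,\mathbb E\|Z-z\|_1+p\log\tfrac{33}{31}\le20\,\mathrm{Var}(Z)+p/8.$$
Thus (6) implies $\mathbb E\,\mathrm{Var}(S_Q\mid Y,K_{\partial Q})\ge p/160$.

Finally, let $Q_1,\dots,Q_q$ be the disjoint sets found above. Reveal to the estimator all messages on their boundaries, which cannot increase the optimal error. By Fact 10, the $q$ sums and the sum of the remaining inputs are then independent, so their variances add. The error is at least $\Delta^2qp/160\ge pq/(640\epsilon^2)$. $\square$

## B Construction of the Forests

We prove Theorem 5 in three stages: i) duality reduces it to finding one cheap forest in a metric; ii) the scarcity of bottlenecks bounds the sizes of nets in that metric; iii) we connect a selection of these nets. Write $q=q(c)$.

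### B.1 Reduction to a metric problem

Give the links lengths $w_e>0$. Let $d$ be the shortest-path distance, infinite between components, and put $\Lambda=q+\sum_ew_ec_e$.

**Lemma 13.** *For all positive lengths, there is a rooted forest on $V$ of depth at most $D$ whose number of roots $R$ satisfies*
$$R+\sum_{v\text{ non-root}}d(v,\mathrm{parent}(v))=O(\Lambda).$$

*Proof of Theorem 5 from Lemma 13.* There are finitely many routed forests. By the minimax theorem, it suffices to find, for every probability vector $(\lambda_0,(\lambda_e)_{e\in E})$, one of depth at most $D$ with
$$\lambda_0\frac Rq+\sum_e\lambda_e\frac{\mathrm{load}(e)}{c_e}=O(1).\tag{7}$$
By continuity, we may assume that all entries are positive. Set $w_e=q\lambda_e/(\lambda_0c_e)$, so that $\Lambda=q/\lambda_0$. Route the forest of Lemma 13 along shortest paths. The left side of (7) is then $(R+\sum_vd(v,\mathrm{parent}(v)))/\Lambda$. $\square$

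### B.2 The sizes of the nets

Let $m=\lceil\log n\rceil$, and let $\rho_i=2^{-i}$ for $0\le i\le m$. Choose sets $N_0\subseteq\dots\subseteq N_m\subseteq V$, with $N_i$ maximal subject to having pairwise distances at least $\rho_i$. Every party is within $\rho_i$ of $N_i$. Put $a_i=\rho_i|N_i|$.

**Lemma 14.** *Each $a_i$ is $O(\Lambda)$, and $\sum_{i=0}^ma_i=O(\Lambda\log m)$.*

The second bound is the crucial one, since summing the first would lose a factor of $m$.

*Proof.* Fix $i$ and write $\rho=\rho_i$. The open balls of radius $\rho/2$ around the points of $N_i$ are disjoint. So all but at most $q$ of them contain no body of a bottleneck. Consider such a ball, with center $u$.

For $0\le r<\rho/2$, let $A(r)=\{v:d(u,v)\le r\}$. Call a maximal interval $I$ on which $A(r)$ is constant a *gap*. Let $c(I)$ be the value of $c(\partial A(r))$ on it, and let $g(I)=\log(\rho/|I|)\ge1$. Because the ball contains no body, every gap has $c(I)>1/4$. For the same reason, at most $2^{150k}$ gaps have $c(I)\le k$, for each integer $k\ge1$.

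The gaps with $g(I)>154\lceil c(I)\rceil$ therefore have total length at most
$$\sum_{k\ge1}2^{150k}\cdot\rho\,2^{-154k}=\rho/15.$$
The other gaps have total length at least $13\rho/30$. They satisfy $c(I)/g(I)\ge1/616$, since $\lceil c(I)\rceil\le4c(I)$. Hence
$$\sum_I\frac{|I|\,c(I)}{g(I)}\ge\frac{\rho}{1500}.\tag{8}$$

We charge the left side of (8) to links. The radii $r$ with $e\in\partial A(r)$ form a union of gaps of total length at most $\min(w_e,\rho)$. Each of these gaps has $g(I)\ge\max(1,\log(\rho/w_e))$. A link is charged only by balls containing one of its two ends. Summing (8) over the balls gives
$$a_i\le q\rho_i+3000\sum_ec_e\,\frac{\min(w_e,\rho_i)}{\max(1,\log(\rho_i/w_e))}.\tag{9}$$
In particular, $a_i=O(\Lambda)$.

Now fix $e$ and sum the fraction in (9) over $i$. The scales with $\rho_i\le w_e$ contribute at most $2w_e$. Number the other scales $0,1,2,\dots$ in increasing order of $\rho_i$. Scale number $j$ has $\log(\rho_i/w_e)>j$, so these scales contribute at most $w_e(1+\sum_{j=1}^m1/j)$. The total is $O(w_e\log m)$, which proves the second bound. $\square$

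### B.3 Connecting the nets

*Proof of Lemma 13.* Let $h=\lceil\log m\rceil$. By Lemma 14, the $a_i$ in some residue class of indices modulo $h$ sum to $O(\Lambda)$. Select those indices, together with $0$ and $m$. Consecutive selected indices differ by at most $h$, and the selected $a_i$ still sum to $O(\Lambda)$.

Let $\nu(\tau)$ be the number of components of $(V,\{e:w_e\le\tau\})$. At most $q$ of these components have boundary rate at most $1/4$. Each longer link borders at most two components. Consequently
$$\nu(\tau)\le q+8\sum_{e:\,w_e>\tau}c_e,\qquad\text{so}\qquad\int_0^1\nu(\tau/2)\,d\tau=O(\Lambda).\tag{10}$$

*Light connections.* Let $i<j$ be consecutive selected indices. Let $F$ be a minimum-length forest on $N_j$, in the metric $d$, with exactly one point of $N_i$ in each tree. Let $G_\tau$ be the graph on $N_j$ that joins points at distance at most $\tau$. By Kruskal's algorithm with $N_i$ contracted, the length of $F$ is the integral over $\tau>0$ of the number of components of $G_\tau$ that miss $N_i$.

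This number is at most $|N_j|$, and it is zero for $\tau\ge\rho_i$. For $\tau\ge4\rho_j$, it is also at most $\nu(\tau/2)$. To see this, take a network path between two points of $N_j$ whose links have length at most $\tau/2$. Replacing each vertex by a nearest point of $N_j$ gives steps of length at most $\tau/2+2\rho_j\le\tau$. Therefore
$$\mathrm{length}(F)\le4a_j+\int_{\rho_j}^{\rho_i}\nu(\tau/2)\,d\tau.$$
By (10), these lengths sum to $O(\Lambda)$ over all consecutive selected pairs.

*Shallow connections.* List each tree of $F$ in preorder as $v_0,v_1,\dots$, starting at $v_0\in N_i$. The resulting path is at most twice as long as the tree. For $t\ge1$, make $v_{t-1}$ the parent of $v_t$, unless $2^h$ divides $t$. In that case, use a nearest point of $N_i$ as the parent.

Such a shortcut has length at most $\rho_i\le2^h\rho_j$. This is at most the length of the preceding $2^h$ steps of the path, because points of $N_j$ are $\rho_j$ apart. So the new parent steps have total length at most $4\,\mathrm{length}(F)$, and every point of $N_j$ reaches $N_i$ in at most $2^h$ steps.

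Finally, attach each party outside $N_m$ to a nearest point of $N_m$. This costs at most $n\rho_m\le1\le\Lambda$. The roots are the points of $N_0$, and $|N_0|=a_0=O(\Lambda)$. The depth is at most $m2^h+1\le2m^2+1=D$. $\square$

## C Results for Special Networks

### C.1 Acyclic networks

*Proof of Theorem 7.* Root each component, and give link $e$ the length $\ell_e=2^{-152\lceil c_e\rceil}$. Repeatedly take a lowest vertex whose remaining subtree has height at least $1$ in these lengths, and remove that subtree as a *piece*. Whatever remains of a component is one more piece. All pieces have height less than $2$.

Run Algorithm 1 on the pieces. Use $\epsilon/2$ at their roots, and $\epsilon\ell_e/4$ at a vertex joined to its parent by $e$. By Theorem 2, this is $\epsilon$-private and has the stated rates. By Theorems 2 and 4, it remains to show that the number of pieces $R$ is at most $4q(c)$.

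The pieces themselves form a rooted forest, so at least half of them have at most one child piece. At most $q(c)$ pieces are remainders, because the components are bodies of $0$-bottlenecks. Consider any other piece with at most one child piece. It contains a downward path of length at least $1$ from its root. Split the path at its lowest vertex that is an ancestor of the child piece, if there is a child piece. One part has length at least $1/2$.

For some $k\ge1$, this part has more than $2^{150k}$ links with $\lceil c_e\rceil=k$. Otherwise its length would be at most $\sum_{k\ge1}4^{-k}=1/3$. The sets of network vertices below $2^{150k}+1$ of these links form a $k$-bottleneck. Its body consists of interior vertices of the part and the branches hanging from them, so it lies inside the piece. Hence $R/2-q(c)\le q(c)$. $\square$

### C.2 The entries of Table 1

Let $\epsilon=1$, and let every rate be a sufficiently large integer $s$. The lower bounds follow from Theorem 4 and $q(c)\ge1$. The upper bounds follow from Theorem 2, which permits any subforest of the network of some depth $D'=2^{\Omega(s)}$.

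*Path.* Every run of $2^{150s}$ consecutive parties is the body of an $s$-bottleneck, so $q(c)\ge\lfloor n/2^{150s}\rfloor$. Cutting the path into segments of $D'$ parties gives $\lceil n/D'\rceil$ roots.

*Complete binary tree.* Each subtree of height $2^{150s}+1$ contains the body of an $s$-bottleneck, given by a path from its root to a leaf. So $q(c)\ge\lfloor n/2^{2^{150s}+2}\rfloor$. Placing roots at the top and at heights $D',2D',\dots$ gives $O(1+n/2^{D'})$ roots.

*Torus.* Make the origin the only root. Any other vertex has *level* $j$ if $2^j$ is the largest power of two dividing both its coordinates. Its parent is obtained by rounding both coordinates down to multiples of $2^{j+1}$, and its parameter is $1/(4(j+1)^2)$. Levels increase towards the root, so these parameters sum to less than $1/2$ along any path. At most $n4^{-j}$ vertices have level $j$, and each route uses at most $2^j$ links in each direction. After a uniformly random translation, every link has rate $O(\sum_j2^{-j}\log(j+2))=O(1)$.

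## D Guarantees for Continual Release and Online Learning

*Proof of Theorem 8.* Differences of consecutive estimates turn the given protocol into a summation protocol in dimension $pT$, with rates $c$ and error at most $4T\alpha^2$. Theorem 4 gives $p\,q(c)/\epsilon^2\le2560\,\alpha^2$.

Draw a forest from Theorem 5, and let $h=\lfloor\log T\rfloor+1$. Each root attaches independent $\mathrm{Geo}(\epsilon/(2h))$ noise to the dyadic intervals contained in $[T]$. Let $\xi_t$ be the sum of its noise over the dyadic decomposition of $[t]$, with $\xi_0=0$. At step $t$, run Algorithm 1 with noise $\xi_t-\xi_{t-1}$ at that root and fresh $\mathrm{Geo}(\epsilon/(2D))$ noise at the non-roots.

The board is a function of the non-roots' noisy subtree sums at each step and the roots' noisy sums over dyadic intervals. One input affects at most $D$ of the former and $h$ of the latter, so the protocol is $\epsilon$-private. Its rates are those of Theorem 6. Each running total is off by the sum of the roots' $\xi_t$. Its mean squared error is therefore $O(p\,q(c)h^3/\epsilon^2)=O(\alpha^2\log^3T)$. $\square$

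*Proof of Theorem 9.* At step $t$, party $v$ multiplies its subgradient at $w_t$ by $\sqrt p/L$. It rounds each coordinate to an adjacent integer, independently and without bias. The result has $L_1$ norm at most $2p$. Sum these vectors by Algorithm 1, on a fresh forest from Theorem 5, with the uniform parameters for privacy $\epsilon/(4p)$. This gives the stated rates. Let $\tilde g_t$ be the estimate times $L/\sqrt p$, and let $w_{t+1}$ be the projection of $w_t-\tilde g_t/(nHt)$ onto $\mathcal C$.

Given the earlier board, changing one cost affects only the step in which it arrives. There it changes one input by at most $4p$ in $L_1$ norm. The learner is thus $\epsilon$-private by group privacy.

The vector $\tilde g_t$ is conditionally unbiased for a subgradient of the $nH$-strongly convex function $\sum_vf_{v,t}$, and
$$\mathbb E\|\tilde g_t\|_2^2\le n^2L^2+nL^2/4+O(q(c)p^2L^2/\epsilon^2).$$
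For a fixed $w\in\mathcal C$, put $r_t=\mathbb E\|w_t-w\|_2^2$. As in [HAK07], strong convexity and the update rule give
$$\mathbb E\sum_v\big(f_{v,t}(w_t)-f_{v,t}(w)\big)\le\frac{nH}{2}\big((t-1)r_t-t\,r_{t+1}\big)+\frac{\mathbb E\|\tilde g_t\|_2^2}{2nHt}.$$
Summing over $t$ proves the bound. $\square$
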